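\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\trunc}[1]{\lfloor #1\rfloor}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\wm}{\widehat m}

\begin{document}
\pagestyle{plain}
\title{Random walks with drift -- sharp error bounds for sequential kernel monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random walk is monitored for a drift by a sequential Nadaraya--Watson smoother with bandwidth $h$ and horizon $N$. Steland (2005) found the weak limits of the smoother and its stopping time when $N/h$ converges. For i.i.d.\ innovations with three moments we show that the law of the stopping time is within $CN^{-1/2}(1+\log^+(N/h))$ of its Gaussian counterpart, uniformly over all bandwidths, drifts and control limits. A matching lower bound holds at every bandwidth. In Steland's setting the limit laws are attained at the optimal rate $N^{-1/2}$, with no logarithmic factor. The main tool is an invariance principle for monotone functionals. It also shows that a random walk with only three moments can be coupled to stay below a Gaussian walk up to an error of order $\log N$.
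\end{abstract}
\maketitle

\section*{Introduction}

When a time series has a unit root, a deterministic drift is hard to tell from the stochastic trend. Steland (2005) proposed to monitor such a series by a one-sided kernel smoother and to signal when the smoother exceeds a control limit. His main results (Theorems 3.1, 3.2, 5.1 and 5.2) give the weak limits of the smoother and the stopping time. They are stated for a Lipschitz kernel, a bandwidth $h$ proportional to the horizon $N$, and drifts which vanish or belong to one of two local families. Related limit theorems for unit root monitoring are in Steland (2007). Control limits are calibrated from these limit laws, so one needs to know their accuracy. Steland (2005) examined this by simulation.

Several general results yield error bounds. The strong approximations of Koml\'os, Major and Tusn\'ady (1975, 1976) and Sakhanenko (2006) give the order $N^{-1/2}\log N$ under an exponential moment and $N^{-1/8}$ under a third moment. The event of no signal is also a rectangle event for a sum of independent vectors. The sharp bounds for rectangles with unrestricted covariance are due to Chernozhukov, Chetverikov, Kato and Koike (2026); see also Lopes and Masini (2026). In the present problem, Corollary 1 of the former paper gives $N^{-1/2}\log N$ for bounded innovations, and its Theorem 2(i) gives $N^{-1/6}(\log N)^{2/3}$ under a third moment. The rate $N^{-1/2}$ under a third moment is known for the unsmoothed walk between Lipschitz boundaries, by Nagaev (1970) and Sakhanenko (1974). Those theorems do not cover the smoothed walk, which in general is not Markov.

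This paper determines the worst-case order of the error. Under a third moment it is
$$
 N^{-1/2}\bigl(1+\log^+(N/h)\bigr),
$$
where the drift and the control limits are arbitrary and the kernel may have jumps. For $h$ proportional to $N$ this is $N^{-1/2}$, which improves on the above bounds even for bounded innovations. The bound concerns one-sided rules and i.i.d.\ innovations; for $h$ proportional to $N$ we also treat linear processes. As in Steland's results under drifts, monitoring starts after a fixed fraction of the horizon. For monitoring from the first observation we obtain the rate only up to further logarithmic factors.

The proof exploits that raising the path can only bring the signal forward. Thus the effect of a large innovation is monotone in its position, and the cost of spreading it over its neighbors telescopes when summed over positions. This is why three moments suffice. The logarithm is reduced from $\log N$ to $\log(N/h)$ by a coupling of random signs whose error at each fixed time is bounded in probability.

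The plan is as follows. Section 1 describes the model and the procedure. Section 2 gives error bounds for monotone functionals of a random walk, and Section 3 applies them to the detection rules. Section 4 shows that the rate is optimal. Proofs are collected in the appendix.

\section{Model, procedure, and assumptions}

\subsection{The time series model}
We observe
$$
 Y_n=Y_{n-1}+m_{N,n}+u_n,\qquad 1\le n\le N,\quad Y_0=0,
$$
where the $m_{N,n}$ are arbitrary real numbers. Up to a shift of the index this is the model of Steland (2005). We normalize the variance to one.

\medskip\noindent
{\bf Assumption (I):} The $u_n$ are i.i.d.\ with $Eu_1=0$, $Eu_1^2=1$ and $\gamma=E|u_1|^3<\infty$.
\medskip

Let $U=(U_1,\dots,U_N)$ with $U_n=u_1+\dots+u_n$, and let $G$ be a walk with standard normal increments $g_j$. An asterisk marks a quantity computed from Gaussian innovations, with everything else unchanged.

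\subsection{The monitoring procedure}
For a kernel $K\ge0$ and a bandwidth $h\ge1$ put
$$
 \wm_n=\sum_{i=1}^n p_{n,i}Y_i,\qquad
 p_{n,i}=\frac{K((i-n)/h)}{D_n},\qquad D_n=\sum_{l=0}^{n-1}K(-l/h).
$$
Fix $a\in(0,1)$ and suppose $n_0=\trunc{aN}\ge1$. Given control limits $c_n\in(-\infty,\infty]$, the stopping time is
$$
 S_N=\inf\{n_0\le n\le N:\wm_n>c_n\},\qquad \inf\emptyset=N.
$$
We impose one of two conditions.
\begin{itemize}
\item[(K1)] $K$ is integrable, has bounded variation, and is bounded away from zero near the origin. The bandwidth is arbitrary.
\item[(K2)] $K$ is a Lipschitz continuous density, $N/h\to\zeta\in[1,\infty)$, and $\int_{-a\zeta}^0K>0$.
\end{itemize}
Condition (K1) admits the Gaussian, Laplace, Epanechnikov and uniform kernels. Condition (K2) covers Steland's setting, where the positivity is needed to define the limit. Statements under (K2) refer to sufficiently large $N$. Throughout,
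$$
 L=1+\log^+(N/h).
$$

Only three properties of the procedure matter for the upper bound. For $x\in\R^N$ and $1\le h\le N$ define
$$
 \|x\|_h=\frac1h\max_{|I|\le h}\Bigl|\sum_{k\in I}x_k\Bigr|,
$$
where $I$ runs over intervals in $\{1,\dots,N\}$. Then $\|x\|_h\le\|x\|_\infty$, with equality for $h=1$. Let $e_j=(\eins\{k\ge j\})_{k\le N}$ be the path with a unit jump at $j$, so that $e_j=0$ for $j>N$. Call $M:\R^N\to\R$ a {\em control functional of type} $(h,\Lambda,\delta,n_1)$, where $\delta>0$ and $1\le n_1\le N$, if
\begin{itemize}
\item[(C1)] $M$ is nondecreasing in each coordinate;
\item[(C2)] $|M(x)-M(y)|\le\Lambda\|x-y\|_h$;
\item[(C3)] $M(x+te_j)\ge M(x)+\delta t$ for all $t\ge0$ and $j\le n_1$.
\end{itemize}
Necessarily $\delta\le\Lambda$. The type is preserved by translating the argument, adding constants, and taking finite maxima or minima.

\begin{lemma}\label{kernel}
Under (K1) or (K2), the maps $x\mapsto\sum_{i\le n}p_{n,i}x_i$, $n_0\le n\le N$, are control functionals of type $(\min(h,n_0),\Lambda,\delta,n_1)$. Under (K1) this holds for every $1\le n_0\le N$, with $n_1=\lceil n_0/2\rceil$ and with $\Lambda,\delta$ depending only on $K$. Under (K2), $\Lambda$, $1/\delta$ and $N/n_1$ are bounded in terms of $K,a,\zeta$.
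\end{lemma}

\section{Error bounds for random walks}

\subsection{Monotone functionals}
Our basic estimate requires no convexity and no smoothness beyond a Lipschitz condition.

\begin{theorem}\label{mono}
Assume (I) and $1\le h\le N$. If $f:\R^N\to\R$ is nondecreasing in each coordinate and $|f(x)-f(y)|\le\|x-y\|_h$, then
$$
 |Ef(U)-Ef(G)|\le C\gamma L
$$
with an absolute constant $C$.
\end{theorem}

\begin{corollary}\label{couple}
Assume (I) and $1\le h\le N$.
\begin{itemize}
\item[(i)] There is a coupling with $E\max_{k\le N}(U_k-G_k)^+\le C\gamma(1+\log N)$.
\item[(ii)] There is a coupling with $E\|U-G\|_h\le C\gamma LN/h$.
\end{itemize}
\end{corollary}

\begin{remark}
The positive part in (i) cannot be replaced by the absolute value. If $P(|u_1|>x)\sim x^{-3-\varepsilon}$, the largest innovation forces a two-sided error of order at least $N^{1/(3+\varepsilon)}$ under every coupling.
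\end{remark}

\subsection{Distribution functions}
For control functionals the same order holds in the Kolmogorov distance.

\begin{theorem}\label{kolm}
Assume (I). For each control functional $M$ of type $(h,\Lambda,\delta,n_1)$,
$$
 \sup_c|P(M(U)\le c)-P(M(G)\le c)|\le C\,\frac{\Lambda}{\delta}\,\frac{\gamma L}{\sqrt{n_1}}
$$
with an absolute constant $C$.
\end{theorem}

\begin{remark}
With $h=\Lambda=\delta=1$ the theorem covers nonlinear smoothers, such as running medians or trimmed means, whose windows lie in $[n_1,N]$.
\end{remark}

\section{Sequential detection rules}

\subsection{Bounds under arbitrary drifts}
Define
$$
 \Delta_N=\sup_{(c_n)}\bigl|P(\wm_n\le c_n,\ n_0\le n\le N)-P(\wm_n^*\le c_n,\ n_0\le n\le N)\bigr|.
$$
The drift can be absorbed into the $c_n$, so $\Delta_N$ does not depend on it. The following is our main result.

\begin{theorem}\label{main}
Assume (I) and either (K1) or (K2). For all drifts and all control limits,
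$$
 \max_{n\le N}|P(S_N\le n)-P(S_N^*\le n)|\le\Delta_N\le C\gamma\,\frac{1+\log^+(N/h)}{\sqrt N}.
$$
The constant depends only on $K$ and $a$, and under (K2) also on $\zeta$.
\end{theorem}

\begin{remark}
Steland's Assumption (A) requires only that $N^{-1/2}U_{\trunc{N\cdot}}$ converge weakly to Brownian motion, here taken standard. Then $\Delta_N\to0$ still holds, uniformly in $h$ under (K1). Indeed, Skorokhod's representation gives $\|U-G\|_\infty=o_P(\sqrt N)$, and Lemma \ref{anti} applies to $G$ with $R=\varepsilon\sqrt N$.
\end{remark}

\begin{remark}
Suppose that (I) and (K1) hold, the drift vanishes, $c_n=c\sqrt N$ with $c>0$, and monitoring starts at time $1$. Take $n_0=\trunc{\varepsilon N/\log N}$ with $\varepsilon$ small. By the Fuk--Nagaev inequality
$P(\max_{n\le n_0}U_n>x)\le C\gamma n_0x^{-3}+e^{-x^2/(Cn_0)}$,
a signal before $n_0$ has probability $O(N^{-1/2})$. Lemma \ref{kernel} and Theorem \ref{kolm} then bound the error by $O\bigl((L+\log\log N)\sqrt{(\log N)/N}\bigr)$. We do not claim that this order is sharp.
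\end{remark}

\subsection{Bounds under local drifts}
Steland (2005) considers $m_{N,n}=h^\beta m_0((n-t_q)/h)$. The change-point satisfies $t_q=\vartheta N+O(1)$, with $\vartheta=0$ in his model CP1 and $\vartheta\in(0,1)$ in CP2. Theorem \ref{main} applies to every $\beta$. For $\beta=-1/2$ his limits are the process
$$
 W_\zeta(s)=\frac{\int_0^sK(\zeta(r-s))\,[B(r)+\mu(r)]\,dr}{\zeta\int_0^sK(\zeta(r-s))\,dr},
 \qquad \mu(r)=\zeta^{-1/2}\int_0^{\zeta r}m_0(t-\zeta\vartheta)\,dt,
$$
where $B$ is Brownian motion, and $S(\zeta)=\inf\{s\in[a,1]:W_\zeta(s)>c\}$, with $\inf\emptyset=1$. The null hypothesis is $m_0=0$.

\begin{theorem}\label{local}
Assume (I), (K2), $N/h=\zeta+O(1/N)$ and $\beta=-1/2$. Let $m_0$ have bounded variation on compact sets, and let $c_n=cN^{3/2}/h$.
\begin{itemize}
\item[(i)] There are couplings with
$E\sup_{a\le s\le1}|hN^{-3/2}\wm_{\trunc{Ns}}-W_\zeta(s)|=O(N^{-1/2})$.
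\item[(ii)] Uniformly in $c\in\R$,
\begin{equation}\label{limit}
 \sup_{a\le x\le1}|P(S_N/N\le x)-P(S(\zeta)\le x)|=O(N^{-1/2}).
\end{equation}
\item[(iii)] If $Eu_1^4<\infty$, then for fixed $c$ the bound (\ref{limit}) also holds for the nuisance-free rule with limits $c_n\widehat\sigma_n$, where $\widehat\sigma_n^2=(n-1)^{-1}\sum_{i=2}^n(Y_i-Y_{i-1})^2$.
\item[(iv)] Assertion (ii) remains true if the innovations are the linear process $\sum_{l\ge0}\psi_lu_{n-l}$, where $\sum l|\psi_l|<\infty$ and $\sum\psi_l=1$.
\end{itemize}
\end{theorem}

After scaling, part (iv) includes causal ARMA innovations with positive long-run variance.

\section{Optimality of the rate}

Both factors in Theorem \ref{main} are needed.

\begin{theorem}\label{lower}
Assume (I) and $\kappa=Eu_1^3\ne0$.
\begin{itemize}
\item[(i)] Under (K1) or (K2) there is $c_0>0$ with $\Delta_N\ge c_0N^{-1/2}$ for large $N$. Under (K1) this is uniform in $h$.
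\item[(ii)] Let $K$ satisfy (K1) and vanish outside $[-1,1]$. Let $u_1=(\xi+g)/\sqrt2$, where $\xi$ is bounded and $g$ is an independent standard normal variable. There are $c_0>0$ and $N_0$ such that
$$
 \Delta_N\ge c_0\,\frac{1+\log^+(N/h)}{\sqrt N}\qquad\text{for all } N\ge N_0,\ h\ge1.
$$
\end{itemize}
\end{theorem}

\begin{remark}
The proof of (i) uses only the time $n_0$. The Gaussian variables $hN^{-3/2}\wm^*_{n_0}$ and $W_\zeta(a)$ are at Kolmogorov distance $O(1/N)$, by (\ref{disc}) below. Hence the rate in Theorem \ref{local}(ii) is also optimal. The proof of (ii) uses irregular control limits. For regular limits and small $h$ the logarithm may be removable, as it is for the unsmoothed walk in Nagaev (1970).
\end{remark}

\section*{APPENDIX: PROOFS}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

We first create a Gaussian component in the innovations (Lemmas \ref{avg}--\ref{seed}). We then use it, together with monotonicity, to replace the remaining part (Lemma \ref{swap}).

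Up to the proof of Theorem \ref{kolm}, $C$ denotes absolute constants. In Lemmas \ref{avg}--\ref{clock} we may assume that $h$ and $N$ are powers of two: rounding $h$ down and $N$ up costs only absolute factors. We cut $\{1,\dots,N\}$ into $N/h$ {\em blocks} of length $h$. An interval of length at most $h$ meets at most two blocks. We repeatedly use
\begin{equation}\label{max}
 E\max_{i\le N/h}|X_i|\le C\max_i\|X_i\|_{L^q},\qquad q=2L.
\end{equation}

\begin{lemma}\label{avg}
Let $V_1,V_2,\dots$ be independent centered random vectors in $\R^N$, supported in consecutive disjoint intervals of length $\ell\le5h$. If $\|V_i\|_\infty$ has $L^q$ norm at most $q$ for all $i$ and $q\ge2$, then $E\|\sum_iV_i\|_h\le CL\sqrt{\ell/h}$.
\end{lemma}

\begin{proof}
A block meets $k\le Ch/\ell$ of the intervals. The sum of the coordinates over a subinterval of the block consists of consecutive totals $\sum_nV_i(n)$ and at most two incomplete pieces. By the inequalities of Bernstein and Doob, the largest absolute sum of consecutive totals has $L^q$ norm at most $C\ell(\sqrt{kq}+q)$. The largest incomplete piece has norm at most $\ell qk^{1/q}$. Both are at most $Cq\sqrt{h\ell}$. Now apply (\ref{max}).
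\end{proof}

The next lemma uses the filtering representation behind stochastic localization, which Eldan, Mikulincer and Zhai (2020) applied to the central limit theorem. For another approach to embedding sums of signs see Chatterjee (2012).

\begin{lemma}\label{signs}
Let $r_1,\dots,r_N\in[0,b]$ and $A_k=\sum_{j\le k}r_j^2$. Independent symmetric signs $\epsilon_j$ can be coupled with a Brownian motion $W$ so that $D_k=\sum_{j\le k}r_j\epsilon_j-W(A_k)$ satisfies $\|D_k\|_{L^q}\le Cbq$ for all $k$ and $q\ge2$. Consequently $E\|D\|_h\le CbL$.
\end{lemma}

\begin{proof}
We may take $b=1$. Put $\chi(y)=\min(y^{-1/2},y^{-3/2})$.

{\em One sign.} Let $Z_t=\epsilon+W(t)$, with $\epsilon$ and $W$ independent. By time inversion, $X_v=vZ_{1/v}$ is a Brownian motion with drift $\epsilon$. Bayes' formula gives $E(\epsilon\mid X_w,w\le v)=\tanh X_v$. Hence $\widehat W_v=X_v-\int_0^v\tanh X_w\,dw$ is a continuous martingale with quadratic variation $v$, that is, a Brownian motion. The process
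$$
 X'_v=(1+v)\int_0^v\frac{d\widehat W_w}{1+w}
$$
solves $dX'_v=X'_v(1+v)^{-1}dv+d\widehat W_v$ and has covariance $\min(v,w)+vw$. Thus $Z'_t=tX'_{1/t}$, extended to $t=0$ by continuity, has the law of $(W(1+t))_{t\ge0}$. Solving the linear equation for $X-X'$ gives
$$
 Z_t-Z'_t=(1+t)\int_0^{1/t}\Bigl(\tanh X_v-\frac{X_v}{1+v}\Bigr)\frac{dv}{1+v}.
$$
The bracket is at most $\min(|X_v|,|X_v|^3)+v|X_v|$ in modulus. For $v\le1$ we have $\|X_v\|_{L^{3q}}\le C\sqrt{qv}$, so its $L^q$ norm is at most $C\chi(1/(qv))$. For $t\ge1$ this proves
$$
 \|Z_t-Z'_t\|_{L^q}\le C\chi((1+t)/q).
$$
For $t\le1$ the same bound holds, since $Z_t$ and $Z'_t$ have norms at most $C\sqrt q$.

For $0<r\le1$ we have $\chi(y/r^2)\le r\chi(y)$. By scaling, we can therefore construct from $Z_t=r\epsilon+W(t)$ a process $Z'$ with the law of $W(r^2+\cdot)$ and
\begin{equation}\label{one}
 \|Z_t-Z'_t\|_{L^q}\le Cr^2\chi((r^2+t)/q),\qquad t\ge0.
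\end{equation}

{\em Iteration.} Discard the indices with $r_j=0$. Start with a Brownian motion $W_N$ independent of the signs. For $j=N,\dots,1$, apply the construction to $Z=r_j\epsilon_j+W_j$. Put $W_{j-1}(r_j^2+t)=Z'_t$, and fill in $[0,r_j^2]$ with an independent Brownian bridge. Inductively, $W_{j-1}$ is a Brownian motion independent of $\epsilon_1,\dots,\epsilon_{j-1}$. With $W=W_0$,
$$
 D_k=\sum_{j\le k}\bigl[r_j\epsilon_j+W_j(A_k-A_j)-W_{j-1}(A_k-A_{j-1})\bigr].
$$
Since $\chi$ decreases, (\ref{one}) gives
$$
 \|D_k\|_{L^q}\le C\sum_{j\le k}r_j^2\chi\bigl((A_k-A_{j-1})/q\bigr)\le C\int_0^\infty\chi(y/q)\,dy=4Cq.
$$
Finally, apply (\ref{max}) to the block averages of $|D_k|$.
\end{proof}

To remove the randomness of the clock $A$ we use the L\'evy--Ciesielski expansion, in the spirit of the dyadic scheme of Koml\'os, Major and Tusn\'ady.

\begin{lemma}\label{clock}
Let the $r_j\in[0,b]$ be i.i.d.\ with $Er_j^2=1$. There are random vectors $H$ and $G$ with $E\|H-G\|_h\le CbL$ such that, given $(r_j)$, $H$ has the law of $(W(A_k))_{k\le N}$ and $G$ is a standard Gaussian walk.
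\end{lemma}

\begin{proof}
Write $A(J)=\sum_{j\in J}r_j^2$. For a dyadic interval $I$ with left and right halves $I',I''$, let $\alpha'=A(I')$, $\alpha''=A(I'')$ and
$$
 \tau_I^A(k)=\sqrt{\frac{\alpha'\alpha''}{\alpha'+\alpha''}}
 \left(\frac{A(I'\cap[1,k])}{\alpha'}-\frac{A(I''\cap[1,k])}{\alpha''}\right),
 \qquad \tau_0^A(k)=\frac{A_k}{\sqrt{A_N}}.
$$
A function with a vanishing denominator is set to zero. These are the inner products of $\eins_{[1,k]}$ with the Haar basis of $L^2(A)$, and $\tau_I^A$ vanishes outside $I$. Let $\tau_I,\tau_0$ correspond to $r_j\equiv1$. With standard normal coefficients independent of each other and of $(r_j)$, put
$$
 H=g_0\tau_0^A+\sum_Ig_I\tau_I^A,\qquad G=g_0\tau_0+\sum_Ig_I\tau_I.
$$
By Parseval's identity the conditional laws are as required.

Let $\Theta_I$ be the maximum of $|A(J)-|J||$ over subintervals $J\subset I$. Then
\begin{equation}\label{tent}
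 \eta_I:=\|\tau_I^A-\tau_I\|_\infty\le C\min\bigl(\Theta_I|I|^{-1/2},\Theta_I^{1/2}\bigr).
\end{equation}
If $\Theta_I\le|I|/4$, this follows from the mean value theorem, since $\alpha',\alpha''\in[|I|/4,3|I|/4]$. Otherwise both functions are bounded by $\sqrt{5\Theta_I}$. The same bound holds for $\tau_0^A-\tau_0$, with $I=\{1,\dots,N\}$.

Both $|r_j^2-1|$ and the variance of $r_j^2$ are at most $b^2$. Define $x_I\ge0$ by
$$
 \Theta_I=C_0\bigl(b\sqrt{|I|x_I}+b^2x_I\bigr).
$$
For a suitable absolute $C_0$, Bernstein's maximal inequality gives $P(x_I>x)\le2e^{-x}$. By (\ref{tent}), $\eta_I\le Cb\sqrt{x_I}$. In particular the term with $g_0$ contributes at most $Cb$. Let $\ell_0$ be the smallest power of two that is at least $\max(h,b^2L)$, or $N$ if that is smaller.

{\em Intervals with $|I|\le\ell_0$.} If $\ell_0=h$, Lemma \ref{avg} bounds the contribution of length $\ell$ by $CbL\sqrt{\ell/h}$. These bounds sum to $CbL$. If $\ell_0>h$, then $\ell_0\le2b^2L$. On each dyadic $J$ of length $\ell_0$, the sum $\sum_{|I|\le\ell_0}g_I\tau_I^A$ is conditionally a sampled Brownian bridge of duration $A(J)\le C(\ell_0+b^2x_J)$. Its maximal modulus has $L^q$ norm at most $C\sqrt{q(\ell_0+b^2q)}$. The same holds for $G$, so (\ref{max}) again gives $CbL$.

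{\em Intervals with $|I|>\ell_0$.} If these exist, then $\ell_0\ge b^2L$. Fix a dyadic chain $I_0\subset\dots\subset I_p=\{1,\dots,N\}$ with $|I_i|=2^i\ell_0$. Here $p\le2L$. Put $J_0=I_0$ and $J_i=I_i\setminus I_{i-1}$. Since $\Theta_{I_k}\le\sum_{i\le k}\Theta_{J_i}$, (\ref{tent}) gives
$$
 \eta_{I_k}\le Cb\sum_{i\le k}2^{(i-k)/2}\bigl(\sqrt{x_{J_i}}+x_{J_i}/\sqrt L\bigr).
$$
Let $X=\sum_{i=0}^px_{J_i}+\sum_{k=1}^pg_{I_k}^2$. The inequalities of Cauchy--Schwarz and Young yield
$$
 \sum_{k=1}^p|g_{I_k}|\eta_{I_k}\le Cb\bigl(X+X^{3/2}/\sqrt L\bigr).
$$
The summands of $X$ are independent, so $Ee^{X/4}\le C^L$. There are at most $e^L$ chains. Thus the maximum of $X$ over all chains has $L^2$ norm at most $CL$, and these intervals contribute at most $CbL$.
\end{proof}

We now use the classical representation of a law as a mixture of symmetric two-point laws. Let $(\bar u_j,\rho_j)$ be independent copies of $((u_1+u_2)/2,|u_1-u_2|/2)$. Take fair $\{0,1\}$-valued variables $\iota_j$ and symmetric signs $\epsilon_j,\epsilon'_j$, all independent. With $b=4\gamma$ put
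$$
 r_j=\iota_j\rho_j\eins\{\rho_j\le b\},\qquad r'_j=(1-\iota_j)\rho_j\eins\{\rho_j\le b\}.
$$
Since $r_j\in\{0,\rho_j\}$, the innovations can be realized as
\begin{equation}\label{rep}
 u_j=\xi_j+r_j\epsilon_j,\qquad \xi_j=\bar u_j+(\rho_j-r_j)\epsilon'_j.
\end{equation}
From $E\rho_j^2=1/2$ and $E\rho_j^3\le\gamma$ we get $s^2:=Er_j^2=E(r'_j)^2\in[1/8,1/4]$. Moreover $E\xi_j=0$, $E\xi_j^2=1-s^2$, and $E|\xi_j|^3\le\gamma$ by Jensen's inequality. Write $\Xi=\sum_j\xi_je_j$.

\begin{lemma}\label{seed}
There is a standard Gaussian walk $G$, independent of $\Xi$, such that $U'=\Xi+sG$ satisfies $E\|U-U'\|_h\le C\gamma L$. The signs $(\epsilon'_j)$ are independent of $((\bar u_j,\rho_j,\iota_j,\epsilon_j)_j,G)$, and the latter determines $U-U'$.
\end{lemma}

\begin{proof}
Condition on $(\bar u_j,\rho_j,\iota_j)_j$. Glue the coupling of Lemma \ref{signs} to that of Lemma \ref{clock}, applied to $r_j/s$, along $(W(A_k))_k=sH$. The conditional law of $G$ does not depend on the conditioning. Draw the $\epsilon'_j$ last, and note that $U-U'=\sum_jr_j\epsilon_je_j-sG$.
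\end{proof}

The interpolation in the next proof is a randomized form of Lindeberg's method; compare Deng and Zhang (2020). A Gaussian component is also used by Chernozhukov {\sl et al.} (2026) to turn two derivatives into a Hermite polynomial. Here monotonicity controls the resulting terms.

\begin{lemma}\label{swap}
Let $\Xi$ be a walk with i.i.d.\ centered increments $\xi_j$ of variance at most one, and let $\Xi^*$ be the Gaussian walk with the same covariance. Let $G$ be independent of both, and $s\in[1/4,1]$. For $f$ as in Theorem \ref{mono},
$$
 |Ef(\Xi+sG)-Ef(\Xi^*+sG)|\le C(1+E|\xi_1|^3)L.
$$
\end{lemma}

\begin{proof}
By mollification we may take $f$ smooth. Extend the increments $g_j$ of $G$ to an infinite sequence. For $t\in[0,1]$ let the $\xi_j^t$ be i.i.d.\ with law $t\mathcal L(\xi_1)+(1-t)\mathcal L(\xi_1^*)$, independent of $(g_j)$. Put $z_j=\xi_j^t+sg_j$ and $Z=\sum_{j\le N}z_je_j$. The signed measure $\nu=\mathcal L(\xi_1)-\mathcal L(\xi_1^*)$ annihilates polynomials of degree at most two, and
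$$
 \frac d{dt}Ef(Z)=\sum_{j\le N}\int Ef(Z-\xi_j^te_j+xe_j)\,\nu(dx).
$$
Let $\varphi_s$ be the density of $sg_j$. By Jensen's inequality the density of $z_j$ satisfies
$$
 E\varphi_s(z-\xi_j^t)\ge\varphi_s(z)e^{-1/(2s^2)}.
$$
Let $\omega_j\in[0,e^8]$ be the ratio of $\varphi_s$ to this density, evaluated at $z_j$. Then $Ef(Z-\xi_j^te_j+xe_j)=E[\omega_jf(Z+xe_j)]$, so all terms refer to the same path $Z$.

{\em Spreading a jump.} Define $v_{j,1/2}=e_j$ and, for $\ell=1,2,4,\dots$,
$$
 v_{j,\ell}=\frac1\ell\sum_{i=j+\ell}^{j+2\ell-1}e_i.
$$
These vectors vanish for $\ell\ge N$. Therefore
$$
 \frac d{dt}Ef(Z)=\sum_{1/2\le\ell<N}\int\Gamma_\ell\,d\nu,\qquad
 \Gamma_\ell(x)=\sum_{j\le N}E\bigl[\omega_j\{f(Z+xv_{j,\ell})-f(Z+xv_{j,2\ell})\}\bigr].
$$
Coordinatewise, $e_j\ge v_{j,\ell}\ge v_{j,2\ell}\ge e_{j+4\ell}$. Hence the expression in braces lies between $0$ and $f(Z+xe_j)-f(Z+xe_{j+4\ell})$. These last differences all have the sign of $x$, and their sum telescopes to $\sum_{j\le4\ell}[f(Z+xe_j)-f(Z)]$. Consequently
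\begin{equation}\label{tele}
 |\Gamma_\ell(x)|\le C\ell|x|,\qquad x\in\R.
\end{equation}
In particular the term $\ell=1/2$ contributes at most $C$.

{\em Analytic continuation.} Fix $\ell\ge1$. Put $d_j=v_{j,\ell}-v_{j,2\ell}\ge0$ and, for $\theta\in[0,1]$,
$$
 w_{j,\theta}=\frac\theta{s\ell}\sum_{i=j+\ell}^{j+2\ell-1}g_i+\frac{1-\theta}{2s\ell}\sum_{i=j+2\ell}^{j+4\ell-1}g_i,\qquad
 \mathcal E_{j,\theta}(x)=\exp\Bigl(xw_{j,\theta}-\frac{x^2}2Ew_{j,\theta}^2\Bigr).
$$
Then $Ew_{j,\theta}^2\le16/\ell$. The shift $x(\theta v_{j,\ell}+(1-\theta)v_{j,2\ell})$ can be absorbed into the $g_i$ with $i>j$, which leaves $\omega_j$ unchanged. Its likelihood ratio is $\mathcal E_{j,\theta}(x)$. Thus
\begin{equation}\label{CM}
 \Gamma_\ell(x)=x\sum_{j\le N}\int_0^1E\bigl[\omega_j\langle\nabla f(Z),d_j\rangle\,\mathcal E_{j,\theta}(x)\bigr]d\theta,
\end{equation}
which extends $\Gamma_\ell$ to an entire function. Let $y=2\sqrt\ell$. For complex $|x|\le y$ we have $|\mathcal E_{j,\theta}(x)|\le C(\mathcal E_{j,\theta}(y)+\mathcal E_{j,\theta}(-y))$. The factors $\omega_j\langle\nabla f(Z),d_j\rangle$ are nonnegative. Hence (\ref{CM}) and (\ref{tele}) give
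$$
 |\Gamma_\ell(x)|\le C\bigl(|\Gamma_\ell(y)|+|\Gamma_\ell(-y)|\bigr)\le C\ell^{3/2},\qquad |x|\le y.
$$
By Cauchy's estimates the Taylor coefficients of $\Gamma_\ell$ satisfy $|a_{k,\ell}|\le C\ell^{3/2}(2\sqrt\ell)^{-k}$. For real $x$, use the Taylor series if $x^2\le\ell$ and (\ref{tele}) otherwise. This yields
$$
 \bigl|\Gamma_\ell(x)-a_{1,\ell}x-a_{2,\ell}x^2-a_{3,\ell}x^3\eins\{x^2\le\ell\}\bigr|
 \le C\min(x^4\ell^{-1/2},x^2\ell^{1/2}).
$$
The right side sums over dyadic $\ell$ to at most $C|x|^3$. Therefore
$$
 \Bigl|\frac d{dt}Ef(Z)\Bigr|\le C(1+E|\xi_1|^3)\Bigl(1+\sum_{1\le\ell<N}|a_{3,\ell}|\Bigr).
$$

{\em The cubic terms.} Each $|a_{3,\ell}|$ is at most $C$, so the scales $\ell\ge h$ contribute at most $CL$. For $\ell<h$, (\ref{CM}) gives
$$
 |a_{3,\ell}|=|E\langle\nabla f(Z),V\rangle|\le E\|V\|_h,\qquad
 V=\frac12\sum_{j\le N}\omega_jd_j\int_0^1(w_{j,\theta}^2-Ew_{j,\theta}^2)\,d\theta.
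$$
The $j$th summand is centered, because $\omega_j$ and $w_{j,\theta}$ are independent. Its supremum norm has $L^q$ norm at most $Cq/\ell$. It is supported in $[j,j+4\ell)$ and depends only on variables with indices in that interval. Form groups of $\ell$ consecutive summands and sort the groups by their number modulo five. Lemma \ref{avg}, with intervals of length $5\ell$, applies to each of the five sums. Thus $|a_{3,\ell}|\le CL\sqrt{\ell/h}$, and the scales $\ell<h$ also contribute at most $CL$. Integration over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mono}]
Combine Lemmas \ref{seed} and \ref{swap}, noting that $\Xi^*+sG$ is a standard Gaussian walk.
\end{proof}

\begin{proof}[Proof of Corollary \ref{couple}]
Let $d(x,y)$ be either $\max_k(x_k-y_k)^+$ or $\|x-y\|_h$. By Kantorovich duality (Villani, 2009, Theorem 5.10), the minimum of $Ed(U,G)$ over couplings is the supremum of $E\phi(U)-E\psi(G)$ over bounded continuous pairs with $\phi(x)-\psi(y)\le d(x,y)$. The function $f(x)=\inf_y[\psi(y)+d(x,y)]$ satisfies $\phi\le f\le\psi$. By the triangle inequality, $f(x)-f(y)\le d(x,y)$.

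For the first cost, $f$ satisfies the assumptions of Theorem \ref{mono} with $h=1$. For the second, $f(x)+h^{-1}\sum_kx_k$ is nondecreasing and has Lipschitz constant at most $4N/h$. The added term has mean zero under both laws.
\end{proof}

The next estimate adapts the concentration inequality technique of Stein's method; see Chen and Shao (2007).

\begin{lemma}\label{anti}
Let $M$ be as in Theorem \ref{kolm} and $\emptyset\ne J\subset\{1,\dots,n_1\}$. Let $\mathcal F$ be a $\sigma$-field which is independent of $(\epsilon'_j)_{j\in J}$ and for which all $(\bar u_j,\rho_j,\iota_j,\epsilon_j)$ and the other $\epsilon'_j$ are measurable. For $\mathcal F$-measurable $R\ge0$ and $c\in\R$,
$$
 P(|M(U)-c|\le R)\le C\,\frac{ER+\Lambda\gamma}{\delta\sqrt{|J|}}.
$$
\end{lemma}

\begin{proof}
Condition on $\mathcal F$. Put $A'=\sum_{j\in J}(r'_j)^2$, and let $\psi(y)$ be $y-c$ truncated at $\pm(R+2\Lambda b)$. Let $M_j^\pm$ be the value of $M(U)$ with $\epsilon'_j$ set to $\pm1$. If $r'_j>0$, then $\rho_j-r_j=r'_j$, so
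$2\delta r'_j\le M_j^+-M_j^-\le2\Lambda b$.
On $\{|M(U)-c|\le R\}$ both values lie where $\psi$ has slope one. Hence
\begin{align*}
 \delta A'P(|M(U)-c|\le R\mid\mathcal F)
 &\le\sum_{j\in J}\frac{r'_j}2E[\psi(M_j^+)-\psi(M_j^-)\mid\mathcal F]\\
 &=E\Bigl[\psi(M(U))\sum_{j\in J}r'_j\epsilon'_j\Bigm|\mathcal F\Bigr]
 \le(R+2\Lambda b)\sqrt{A'}.
\end{align*}
By Chebyshev's inequality, $P(A'<|J|/16)\le\min(1,64b^2/|J|)\le8b/\sqrt{|J|}$. Take expectations and use $\delta\le\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{kolm}]
Take $U'$ from Lemma \ref{seed}. Lemma \ref{anti}, with $J=\{1,\dots,n_1\}$ and $R=\Lambda\|U-U'\|_h$, gives
$$
 |P(M(U)\le c)-P(M(U')\le c)|\le P(|M(U)-c|\le R)\le\frac{C\Lambda\gamma L}{\delta\sqrt{n_1}}.
$$
In law, $sG=s'G'+s'G''$ with $s'=s/\sqrt2\ge1/4$ and independent Gaussian walks $G',G''$. The function $f(x)=P(M(x+s'G'')>c)$ is nondecreasing. Put $\bar e=n_1^{-1}\sum_{j\le n_1}e_j$ and $t=\Lambda\|x-y\|_h/\delta$. By (C2) and (C3), $f(y)\le f(x+t\bar e)$. The total variation distance between the laws of $s'G''$ and $s'G''+t\bar e$ is at most $t/(s'\sqrt{n_1})$. Thus $f$ has Lipschitz constant at most $4\Lambda/(\delta\sqrt{n_1})$ for $\|\cdot\|_h$. Apply Lemma \ref{swap} with $s'$ in place of $s$.
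\end{proof}

From now on, constants may depend on the fixed quantities in the respective statement.

\begin{proof}[Proof of Lemma \ref{kernel}]
Extend $p_i=p_{n,i}$ by zero and let $v=\sum_i|p_{i+1}-p_i|$. Every interval $I$ satisfies $|\sum_{i\in I}x_i|\le(2|I|+\bar h)\|x\|_{\bar h}$, where $\bar h=\min(h,n_0)$. The number of maximal intervals in $\{i:p_i>t\}$ has integral $v/2$ over $t>0$. Integrating over these level sets gives
$$
 \Bigl|\sum_ip_ix_i\Bigr|\le(2+\bar hv/2)\|x\|_{\bar h}.
$$
Under either condition $v\le C/D_n$. Also $\sum_{i\ge j}p_i=D_{n-j+1}/D_n$. Under (K1), $D_n$ lies between two positive multiples of $\min(n,h)$. This gives (C2) and (C3), since $n-j+1\ge n/2$ for $j\le n_1$. Under (K2), choose $a'\in(0,a)$ with $\int_{-a'\zeta}^0K>0$ and put $n_1=\trunc{(a-a')N}$. Comparison with integrals shows that $D_n$ and $D_{n-n_1+1}$ are both of exact order $N$ for $n\ge n_0$.
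\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Theorem \ref{kolm} and Lemma \ref{kernel} to
\begin{equation}\label{M}
 M(x)=\max_{n_0\le n\le N,\ c_n<\infty}\Bigl(\sum_{i\le n}p_{n,i}(x_i+EY_i)-c_n\Bigr).
\end{equation}
Since $1+\log(N/\min(h,n_0))\le CL$, this bounds $\Delta_N$. For $k<N$, the event $\{S_N>k\}$ is obtained by setting $c_n=\infty$ for $n>k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
Take $G_i=\sqrt NB(i/N)$. We first show that
\begin{equation}\label{disc}
 E\sup_{a\le s\le1}|hN^{-3/2}\wm^*_{\trunc{Ns}}-W_\zeta(s)|\le C/N.
\end{equation}
Bounded variation of $m_0$ gives $N^{-1/2}EY_i=\mu(i/N)+O(1/N)$, and $\mu$ is Lipschitz. Let $n=\trunc{Ns}$. Since $K$ is Lipschitz, $D_n/N=\int_0^sK(\zeta(r-s))\,dr+O(1/N)$, which is bounded away from zero. Likewise, up to an error of at most $C(1+\|B\|_\infty)/N$, the sum $N^{-3/2}\sum_{i\le n}K((i-n)/h)Y_i^*$ equals
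$$
 \int_0^sK(\zeta(r-s))[B(r)+\mu(r)]\,dr+\int_0^sK(\zeta(r-s))\,d\Upsilon(r),
$$
where $\Upsilon(r)=\int_0^r[B(\lceil Nv\rceil/N)-B(v)]\,dv$. Integration by parts bounds the second integral by $C\|\Upsilon\|_\infty$. The values $\Upsilon(i/N)$ form a centered random walk with step variance $N^{-3}/3$. Between grid points $\Upsilon$ moves by at most $2\|B\|_\infty/N$. Hence $E\|\Upsilon\|_\infty\le C/N$, and (\ref{disc}) follows.

(i) Combine (\ref{disc}), Lemma \ref{kernel}, and Corollary \ref{couple}(ii) at bandwidth $\bar h=\min(h,n_0)$, which is of order $N$.

(ii) For $x\in[a,1)$, let $M$ be (\ref{M}) with the maximum restricted to $n\le Nx$. By Markov's inequality, the supremum in (\ref{disc}) is at most $N^{-1/2}$ outside an event of probability $O(N^{-1/2})$. Outside that event, $\{S_N^*>Nx\}$ and $\{S(\zeta)>x\}$ can differ only if $|M(G)|\le N/h$. By Lemma \ref{anti} this has probability $O(N^{-1/2})$. Now use Theorem \ref{main}.

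(iii) We have $|\widehat\sigma_n-1|\le|\widehat\sigma_n^2-1|$ and $m_{N,i}=O(N^{-1/2})$. Split the sum in $\widehat\sigma_n^2-1$ into odd and even indices. Doob's inequality gives
$$
 \max_{n\ge n_0}|c_n\widehat\sigma_n-c_n|\le R_1+R_2,\qquad ER_1+ER_2\le C,
$$
where each $R_i$ depends only on the innovations of one parity. Estimating the variance can change the event $\{S_N>Nx\}$ only if $|M(U)|\le2R_1$ or $|M(U)|\le2R_2$. Apply Lemma \ref{anti} to each event, with $J$ the indices up to $n_1$ of the other parity.

(iv) Use the Beveridge--Nelson decomposition, as in Phillips and Solo (1992). The partial sums of the linear process are $U_k+\tilde u_0-\tilde u_k$, where $\tilde u_k=\sum_{l\ge0}(\sum_{i>l}\psi_i)u_{k-l}$ has summable coefficients. The inequalities of Minkowski and Doob give $E\|\tilde u\|_{\bar h}^2\le C/N$. Thus, outside an event of probability $O(1/N)$, $M$ changes by at most $R=\Lambda(|\tilde u_0|+1)$. This variable is integrable and independent of $u_1,\dots,u_N$, so Lemma \ref{anti} applies.
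\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The Kolmogorov distance of two variables $T,T^*$ is at least $|E\Phi(T)-E\Phi(T^*)|$.

(i) Write $T=N^{-1/2}(\wm_{n_0}-E\wm_{n_0})=N^{-1/2}\sum_j\alpha_ju_j$. Here $0\le\alpha_j\le1$, and $\alpha_j\ge\delta$ for $j\le n_1$. Lindeberg's replacement, with a Taylor expansion of order three, gives uniformly in such weights
$$
 E\Phi(T)-E\Phi(T^*)=\frac\kappa6N^{-3/2}\sum_j\alpha_j^3\,E\Phi'''(T^*)+o(N^{-1/2}).
$$
Since $E\Phi'''(T^*)=-\varphi(0)(1+ET^2)^{-3/2}$, $ET^2\le1$ and $n_1\ge N/C$, the assertion follows.

(ii) By (i) we may assume that $N/h$ exceeds a large constant. We are free to choose the drift. We can also skip any time $n$ by setting $c_n=\infty$. We shall monitor a Cantor-like set of times, each level of which adds a bias of the same sign.

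{\em The construction.} Let $Q$ be a large integer and $\ell_i=Q^{2i}\lceil h\rceil$. Until $Q$ is fixed, constants do not depend on $Q$, $i$ or $h$. A pattern of level $0$ consists of $\ell_0$ steps without drift, of which only the last is monitored. A pattern of level $i$ consists of two patterns of level $i-1$, separated by $\ell_i$ unmonitored steps with total drift $d_i$. Its length is at most $2\ell_i$. All patterns will be placed after time $n_0$.

Take the maximum of $\wm_n$ over the monitored times of a pattern. Subtract $Y$ at the start of the pattern to get $F_i^{(1)}$, and $Y$ at its end to get $F_i^{(2)}$. Because of the support of $K$, $F_i=(F_i^{(1)},F_i^{(2)})$ is a function of the innovations within the pattern, and this function does not depend on its position. Let $F,\tilde F$ belong to the two subpatterns, and let $\Sigma$ be the sum of the innovations between them. These three are independent, and
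$$
 F_i=(F^{(1)}+w^+,\ \tilde F^{(2)}+w^-),\qquad w=\Sigma+d_i+\tilde F^{(1)}-F^{(2)}.
$$
The mean of $\tilde F^{(1)}-F^{(2)}$ is the total drift of a subpattern, whatever the innovation law. Choose $d_i$ so that $Ew=\sqrt{\ell_i}$. Put $X_i=(F_i-EF_i)/\sqrt{\ell_i}$. With independent copies $X,\tilde X$ of $X_{i-1}$, we have $X_i=\widehat X_i-E\widehat X_i$, where
\begin{equation}\label{rec}
 \widehat X_i=\Bigl(\frac{X^{(1)}}Q+\bar w^+,\ \frac{\tilde X^{(2)}}Q+\bar w^-\Bigr),\qquad
 \bar w=\frac{\bar\xi+g}{\sqrt2}+1+\frac{\tilde X^{(1)}-X^{(2)}}Q.
\end{equation}
Here $\bar\xi$ is a normalized sum of $\ell_i$ copies of $\xi$. By (\ref{rec}) and induction, the sub-Gaussian norms of $X_i$ and $X_i^*$ are at most $C$ when $Q$ is large.

{\em The centered laws stay close.} Let $\mathcal H$ consist of the $C^3$ functions on $\R^2$ whose partial derivatives of orders two and three are bounded by $e^{|x|}$. Put
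$$
 \varepsilon_i=\sqrt{\ell_i}\,\sup_{\phi\in\mathcal H}|E\phi(X_i)-E\phi(X_i^*)|.
$$
The vector $F_0$ is linear in $\ell_0$ innovations, with bounded coefficients. Lindeberg's replacement therefore gives $\varepsilon_0\le C$.

Suppose that $\phi$ and its derivatives up to order three are bounded by $Ce^{|x|}$. Then
$$
 (y,z)\mapsto E\phi\bigl(y+((z+g/\sqrt2)^+,(z+g/\sqrt2)^-)\bigr)
$$
has derivatives up to order three bounded by $Ce^{|y|+|z|}$, since derivatives in $z$ can be put on the normal density. Hence the conditional expectation of $\phi(\widehat X_i)$ given $X$ is a function in $CQ^{-2}\mathcal H$. Replacing $X$ by $X^*$ thus costs at most $C\varepsilon_{i-1}/(Q\sqrt{\ell_i})$. The same holds for $\tilde X$. Replacing $\bar\xi$ by a normal variable costs $C/\sqrt{\ell_i}$, again by Lindeberg's method. Altogether
\begin{equation}\label{step}
 |E\phi(\widehat X_i)-E\phi(\widehat X_i^*)|\le C(1+\varepsilon_{i-1}/Q)/\sqrt{\ell_i}.
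\end{equation}
Applied to the coordinate functions, (\ref{step}) bounds $|E\widehat X_i-E\widehat X_i^*|$. In the definition of $\varepsilon_i$ we may subtract from $\phi$ its affine part at zero. Then (\ref{step}) applies to $\phi(\cdot-E\widehat X_i)$ as well. It follows that $\varepsilon_i\le C(1+\varepsilon_{i-1}/Q)$, so $\sup_i\varepsilon_i\le C$ for large $Q$.

{\em The means drift apart.} Let $\theta_i=EF_i^{(1)}-EF_i^{*(1)}$. Then $\theta_0=0$ and
$$
 \theta_i-\theta_{i-1}=\sqrt{\ell_i}\,\bigl(E\bar w^+-E(\bar w^*)^+\bigr).
$$
Replacing $X,\tilde X$ by their starred versions changes this by $O(1/Q)$. The function $z\mapsto E(z+g/\sqrt2)^+$ has bounded derivatives of all positive orders, and the third derivative of $z\mapsto E(z+g)^+$ is $\varphi'$. Lindeberg's replacement with a remainder of order four gives, uniformly in $z$,
$$
 E\Bigl(z+\frac{\bar\xi+g}{\sqrt2}\Bigr)^+-E(z+g)^+=\frac{\kappa\,\varphi'(z)}{6\sqrt{\ell_i}}+O(1/\ell_i).
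$$
Insert $z=1+(\tilde X^{*(1)}-X^{*(2)})/Q$ and use $\ell_i\ge Q^2$. We obtain
$$
 \theta_i-\theta_{i-1}=-\kappa\varphi(1)/6+O(1/Q).
$$
Now fix $Q$ so large that $c_1i\le|\theta_i|\le Ci$ for some $c_1>0$.

{\em Conclusion.} Take the largest $i$ with $2\ell_i\le N-n_0$. It is of order $L$. Place a pattern of level $i$ at the end of the horizon, with no drift before it. Let $\mathcal M$ be the monitored maximum and $T=(\mathcal M-E\mathcal M)/\sqrt N$. Then $T$ is the sum of $\sqrt{\ell_i/N}\,X_i^{(1)}$ and an independent normalized sum of innovations. The bound on $\varepsilon_i$ and Lindeberg's method give $|E\Phi(T)-E\Phi(T^*)|\le C/\sqrt N$. Also $E\mathcal M-E\mathcal M^*=\theta_i$. Since $ET^2$ and $\theta_i/\sqrt N$ are bounded,
$$
 \Delta_N\ge|E\Phi(T+\theta_i/\sqrt N)-E\Phi(T^*)|\ge\frac{c_2|\theta_i|-C}{\sqrt N}
$$
for some $c_2>0$. For large $N/h$ this is at least $c_0L/\sqrt N$.
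\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Chatterjee, S. (2012). A new approach to strong embeddings. {\em Probab. Theory Related Fields} 152, 231--264.

Chen, L.H.Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. {\em Bernoulli} 13, 581--599.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Deng, H. and Zhang, C.-H. (2020). Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. {\em Ann. Statist.} 48, 3643--3671.

Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. {\em Ann. Probab.} 48, 2494--2524.

Koml\'os, J., Major, P. and Tusn\'ady, G. (1975, 1976). An approximation of partial sums of independent RV's and the sample DF. I, II. {\em Z. Wahrsch. Verw. Gebiete} 32, 111--131; 34, 33--58.

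Lopes, M.E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Nagaev, S.V. (1970). On the speed of convergence in a boundary problem. I, II. {\em Teor. Veroyatnost. i Primenen.} 15, 179--199, 419--441.

Phillips, P.C.B. and Solo, V. (1992). Asymptotics for linear processes. {\em Ann. Statist.} 20, 971--1001.

Sakhanenko, A.I. (1974). On the speed of convergence in a boundary problem. {\em Teor. Veroyatnost. i Primenen.} 19, 416--421.

Sakhanenko, A.I. (2006). Estimates in the invariance principle in terms of truncated power moments. {\em Sibirsk. Mat. Zh.} 47, 1355--1371.

Steland, A. (2005). Random walks with drift -- a sequential approach. {\em J. Time Ser. Anal.} 26, 917--942. arXiv:1001.1828.

Steland, A. (2007). Monitoring procedures to detect unit roots and stationarity. {\em Econometric Theory} 23. arXiv:1001.1831.

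Villani, C. (2009). {\em Optimal Transport: Old and New}. Springer, Berlin.

\endgroup
\end{document}
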